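# Minimax rates for simultaneous deconvolution in random design when it is unknown which channel has which memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A periodic function is observed through a fixed number $r\ge2$ of regular-smooth convolutions. The design points are random, with known densities bounded above and below, and the errors are homoskedastic Gaussian moving averages. Their long-memory parameters $\alpha_1\ge\dots\ge\alpha_r$ are assigned to the channels in an unknown order, and the risk is taken uniformly over moving-average coefficients under a power-law envelope. We show that the minimax $L^2$-risk over Besov balls with $s>1/p$ is the sum of the i.i.d. rate, up to a logarithmic factor, and a term of exact order $N^{-\kappa}$. The exponent $\kappa$ is an explicit function of the three weakest and the two strongest memories. For two channels it is $\alpha_2(2+\alpha_1)/(2+\alpha_2)$, or $\alpha_2(1+\alpha_1)/(1+\alpha_2)$ if the coefficients are monotone. Unless all the parameters coincide, $\kappa$ exceeds the exponent $\alpha_r$ stated as optimal by Benhaddou (2026). For two channels, one estimator attains these rates with no knowledge of the memory parameters. For three or more channels, no estimator does.

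**AMS Subject Classification:** 62G05, 62G20, 62G08, 62M10

## 1 Introduction

Let $f$ be an unknown periodic function on $[0,1]$, and suppose that we observe
$$y_{li}=q_l(t_{li})+\sigma_l\varepsilon^{(l)}_i,\qquad q_l=g_l*f,\qquad l=1,\dots,r,\quad i=1,\dots,N. \tag{1}$$
The number of channels $r\ge2$ is fixed. The kernels $g_l$ and the constants $\sigma_l>0$ are known. In channel $l$ the points $t_{li}$ are i.i.d. with known density $h_l$, and
$$\varepsilon^{(l)}_i=\sum_{m\ge0}a^{(l)}_m\eta^{(l)}_{i-m},\qquad a_0^{(l)}=1. \tag{2}$$
The innovations $\eta^{(l)}_i$ are standard normal, and all innovations and design points are mutually independent. A channel has memory parameter $\alpha\in(0,1)$ if its coefficients satisfy $a_m m^{(1+\alpha)/2}\to1$. A small $\alpha$ means strong memory. We list the $r$ parameters in decreasing order,
$$\boldsymbol\alpha=(\alpha_1,\dots,\alpha_r),\qquad 1>\alpha_1\ge\dots\ge\alpha_r>0,$$
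so the subscript of $\alpha_l$ is a rank and not a channel label.

The model describes several instruments, such as LiDAR devices, aimed at one target. The blur of each instrument can be calibrated. It is much harder to know which of them is drifting during the experiment.

Under regular design, simultaneous deconvolution was studied by De Canditiis and Pensky (2006) for independent errors, and by Benhaddou et al. (2014) and Kulik, Sapatinas and Wishart (2015) for long-memory errors. For homoskedastic regression under random design, Efromovich (1999) and Yang (2001) showed that long memory affects only the estimation of the mean of $f$, which adds a term $N^{-\alpha}$ to the risk. Kulik and Raimondo (2009) developed the corresponding wavelet theory.

Benhaddou (2026) introduced model (1), also allowing variable $\sigma_l$. For constant $\sigma_l$, that paper constructs an estimator which does not use the memory parameters. Up to a logarithm, its long-memory term is $N^{-\alpha_r}$, set by the strongest memory, and this term is stated to be optimal. However, a statistician who knew the channel with the weakest memory could estimate the mean from that channel alone and obtain $N^{-\alpha_1}$.

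This paper determines how far $N^{-\alpha_r}$ can be improved without that knowledge, uniformly over coefficients bounded by a multiple of $m^{-(1+\alpha)/2}$. The answer is in general neither $N^{-\alpha_r}$ nor $N^{-\alpha_1}$. Over $N$ observations, a channel with strong memory can look like a channel with weak memory plus a constant offset. We find the largest offset that can be hidden in this way, and the extent to which agreement between channels exposes it. The resulting lower and upper bounds on the long-memory term match up to constants. We also show that adaptation to the list $\boldsymbol\alpha$ is possible if and only if $r=2$.

## 2 Wavelet Representation and Assumptions

Let $\psi_{jk}$, $j\ge0$, $0\le k<2^j$, be the periodized Meyer wavelets. With the constant function they form an orthonormal basis of $L^2[0,1]$, so
$$f=\theta+\sum_{j,k}\beta_{jk}\psi_{jk},\qquad \theta=\int_0^1f .$$
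The Fourier coefficients $\tilde\psi_{jk}(m)$ vanish unless $2^j/3\le|m|\le2^{j+2}/3$.

**Assumption A.1.** Each $h_l$ is bounded and bounded away from zero on $[0,1]$.

**Assumption A.2.** Each $g_l$ is real and integrable, $\tilde g_l(0)=1$, and $|\tilde g_l(m)|\asymp|m|^{-\nu_l}$ for $m\neq0$, where $\nu_l>0$. We denote by $o$ a channel with $\nu_o=\min_l\nu_l$.

**Assumption A.3.** For some $1\le p,q\le\infty$, $s>1/p$ and $A>0$, the function $f$ lies in
$$B^s_{p,q}(A)=\Big\{f:\ |\theta|\le A,\ \ \big\|\big(2^{j(s+1/2-1/p)}\|\beta_{j\cdot}\|_{\ell^p}\big)_{j\ge0}\big\|_{\ell^q}\le A\Big\}.$$

Since $s>1/p$, the functions $f$ and $q_l$ are uniformly bounded.

Fix $L\ge1$. We consider two classes of coefficient sequences:
$$\mathcal E_2(\alpha)=\big\{a:\ a_0=1,\ \ |a_m|\le Lm^{-(1+\alpha)/2}\text{ for }m\ge1,\ \ a_mm^{(1+\alpha)/2}\to1\big\},$$
$$\mathcal E_1(\alpha)=\{a\in\mathcal E_2(\alpha):\ a_0\ge a_1\ge a_2\ge\cdots\}.$$
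Every sequence with memory parameter $\alpha$ belongs to $\mathcal E_2(\alpha)$ for some $L$.

**Assumption A.4.** For a given $d\in\{1,2\}$, there is an unknown permutation $\pi$ such that $a^{(l)}\in\mathcal E_d(\alpha_{\pi(l)})$ for every $l$.

Throughout, $N$ is sufficiently large. The positive constants $c,C$ may depend on $r$, $\boldsymbol\alpha$, $L$, $g_l$, $h_l$, $\sigma_l$ and the Besov ball. They do not depend on $N$, $f$ or the coefficient sequences.

For $0<\alpha\le b<1$, define
$$\mu_d(\alpha,b)=\alpha\,\frac{d+b}{d+\alpha}. \tag{3}$$
This function increases in each argument. It satisfies $\mu_d(\alpha,\alpha)=\alpha$, and $\alpha<\mu_d(\alpha,b)<b$ when $\alpha<b$.

## 3 Estimation algorithm

The wavelet coefficients are estimated as in Johnstone et al. (2004) and Benhaddou (2026), using channel $o$ only. Put
$$U_{jk}(t)=\sum_m\frac{\tilde\psi_{jk}(m)}{\overline{\tilde g_o(m)}}e^{2\pi \mathrm imt},\qquad \widehat\beta_{jk}=\frac1N\sum_{i=1}^N\frac{y_{oi}U_{jk}(t_{oi})}{h_o(t_{oi})}.$$
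Let $e_N=N^{-1/2}\ln^{3/2}N$ and $\lambda_j=2^{j\nu_o}e_N$, and let $J$ be the largest integer with $2^J\le N/\ln N$. Given an estimator $\widehat\theta$ of the mean, set
$$\widehat f=\widehat\theta+\sum_{j<J}\sum_k\widehat\beta_{jk}\,\mathbb I(|\widehat\beta_{jk}|>\lambda_j)\,\psi_{jk}. \tag{4}$$
The power of the logarithm is chosen to avoid tuning constants, and we have not optimized it.

To construct $\widehat\theta$, let $n=\lfloor N/2\rfloor$. For $1\le i\le2n$, define
$$w_i=n^{-2}\min\{i-\tfrac12,\ 2n+\tfrac12-i\},\qquad w_i'=n^{-1}\operatorname{sign}(i-n-\tfrac12),$$
and set both weights to zero for other $i$. Then $\sum w_i=1$ and $\sum w'_i=0$. Each channel is summarized by a *level* $X_l$ and a *drift* $D_l$:
$$X_l=\sum_i\frac{w_iy_{li}}{h_l(t_{li})},\qquad D_l=\sum_i\frac{w'_iy_{li}}{h_l(t_{li})}.$$
Given the errors, their expectations are $\theta+\xi_l$ and $\zeta_l$, where
$$\xi_l=\sigma_l\sum_iw_i\varepsilon^{(l)}_i,\qquad \zeta_l=\sigma_l\sum_iw'_i\varepsilon^{(l)}_i .$$
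The first lemma limits the error in the level of a channel whose drift is small.

**Lemma 1.** *Let $a^{(l)}\in\mathcal E_d(\alpha)$. Then $\xi_l$ and $\zeta_l$ are independent, their variances are at most $CN^{-\alpha}$, and*
$$\operatorname{Var}\xi_l\le C\big(N^{-d}\operatorname{Var}\zeta_l\big)^{\alpha/(d+\alpha)}. \tag{5}$$
*Consequently, for $\alpha\le b<1$ and $x\ge1$,*
$$\operatorname{Var}(\xi_l)\,\Pr\big(|\zeta_l|\le xN^{-b/2}\big)\le Cx\,N^{-\mu_d(\alpha,b)}. \tag{6}$$

**Lemma 2.** *Let A.1–A.4 hold. Let $\Omega_N$ be the event that, for all $l$, all $j<J$ and all $k$,*
$$|X_l-\theta-\xi_l|\le e_N,\qquad |D_l-\zeta_l|\le e_N,\qquad|\widehat\beta_{jk}-\beta_{jk}|\le\lambda_j/2 .$$
*Then $\Pr(\Omega_N^c)\le C_KN^{-K}$ for every $K>0$.*

Write $u_k=N^{-\alpha_k/2}$. Each of the following rules minimizes a criterion over distinct channels and returns $\widehat\theta=X_l$. Ties are broken arbitrarily.

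* **Rule 1.** Choose $l$ to minimize $|D_l|$.
* **Rule 2.** Choose $(l,l')$ to minimize $\max\{|D_l|/u_1,\ |D_{l'}|/u_2,\ |X_l-X_{l'}|/u_2\}$.
* **Rule 3.** Choose $(l,l',l'')$ to minimize $\max\{|X_l-X_{l'}|/u_2,\ |X_l-X_{l''}|/u_3\}$.

None of the rules uses $\pi$, and Rule 1 does not use $\boldsymbol\alpha$ either. Rules 2 and 3 are needed only for $r\ge3$. In that case, put
$$\gamma'=\max\{\mu_d(\alpha_r,\alpha_1),\ \mu_d(\alpha_{r-1},\alpha_2)\},\qquad \gamma=\max\{\gamma',\alpha_3\}. \tag{7}$$

**Lemma 3.** *Under A.1–A.4,*
$$\mathbb E\big[(\widehat\theta-\theta)^2\,\mathbb I(\Omega_N)\big]\le C\begin{cases}N^{-\mu_d(\alpha_r,\alpha_1)}&\text{for Rule 1},\\ N^{-\alpha_2}+N^{-(\alpha_2+\gamma')/2}&\text{for Rule 2},\ r\ge3,\\ N^{-(\alpha_2+\alpha_3)/2}&\text{for Rule 3},\ r\ge3.\end{cases}$$

## 4 Asymptotic Properties

For an estimator $\tilde f$, let
$$\mathcal R_d(\tilde f,\boldsymbol\alpha)=\sup\mathbb E\|\tilde f-f\|_2^2,$$
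where the supremum is over $f\in B^s_{p,q}(A)$ and over all coefficient sequences satisfying A.4. The minimax risk is $\mathcal R_d(\boldsymbol\alpha)=\inf_{\tilde f}\mathcal R_d(\tilde f,\boldsymbol\alpha)$. The estimators in this infimum may use $\boldsymbol\alpha$, so a lower bound applies in particular to those that do not.

Put $p'=\min(p,2)$ and $s'=s+1/2-1/p'$. The exponent for i.i.d. errors is
$$\kappa_o=\min\Big\{\frac{2s}{2s+2\nu_o+1},\ \frac{s'}{s'+\nu_o}\Big\}.$$
With $\gamma$ as in (7), the long-memory exponent is
$$\kappa_d(\boldsymbol\alpha)=\begin{cases}\mu_d(\alpha_2,\alpha_1),&r=2,\\[2pt] \max\{\gamma,\ (\alpha_2+\gamma)/2\},&r\ge3.\end{cases} \tag{8}$$
For $r=3$ this reduces to $\max\{\alpha_2,\mu_d(\alpha_3,\alpha_1)\}$.

**Theorem 1.** *In model (1)–(2), under A.1–A.4,*
$$\mathcal R_d(\boldsymbol\alpha)\ge c\big(N^{-\kappa_o}+N^{-\kappa_d(\boldsymbol\alpha)}\big).$$

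Two effects lie behind (8). A channel with parameter $\alpha$ can imitate one with parameter $b\ge\alpha$ while carrying an offset of variance of order $N^{-\mu_d(\alpha,b)}$. Thus the worst channel can impersonate the best one. When $r\ge4$, the two worst channels can also impersonate the two best, provided that their offsets happen to agree. This event is rare, but it can dominate the quadratic risk, and it produces the average $(\alpha_2+\gamma)/2$.

**Theorem 2.** *In model (1)–(2), let A.1–A.4 hold, and let $\widehat f$ be given by (4).*

*(a) Use Rule 1 if $\mu_d(\alpha_r,\alpha_1)\ge\alpha_2$, which always holds for $r=2$. Otherwise use Rule 2 if $\gamma'\ge\alpha_3$, and Rule 3 if $\gamma'<\alpha_3$. Then*
$$\mathcal R_d(\widehat f,\boldsymbol\alpha)\le C\big(N^{-\kappa_o}\ln^4N+N^{-\kappa_d(\boldsymbol\alpha)}\big).$$
*In particular, $\mathcal R_d(\boldsymbol\alpha)\asymp N^{-\kappa_d(\boldsymbol\alpha)}$ whenever $\kappa_d(\boldsymbol\alpha)<\kappa_o$.*

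*(b) With Rule 1, the estimator does not depend on $\boldsymbol\alpha$, $d$, $L$ or the Besov ball. For every $\boldsymbol\alpha$ and both values of $d$, it satisfies*
$$\mathcal R_d(\widehat f,\boldsymbol\alpha)\le C\big(N^{-\kappa_o}\ln^4N+N^{-\mu_d(\alpha_r,\alpha_1)}\big).$$
*For $r=2$ it therefore attains the bound in (a) for all $\boldsymbol\alpha$ simultaneously.*

With three or more channels, no single estimator is optimal for all lists.

**Theorem 3.** *In model (1)–(2), let A.1–A.4 hold with $r\ge3$. Let $0<\alpha<b<\kappa_o$ and $\alpha<\alpha^+<1$, and put*
$$\boldsymbol\alpha=(\alpha^+,\alpha,\dots,\alpha),\qquad\boldsymbol\alpha'=(b,\dots,b,\alpha/2).$$
*Then $\mathcal R_d(\boldsymbol\alpha')\asymp N^{-b}$. Every sequence of estimators with $\mathcal R_d(\tilde f,\boldsymbol\alpha')\le N^{-b+o(1)}$ satisfies*
$$\mathcal R_d(\tilde f,\boldsymbol\alpha)\ge cN^{-\alpha-r(b-\alpha)/2}. \tag{9}$$
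*Consequently, no sequence of estimators is within a factor $N^{o(1)}$ of the minimax risk for every list of memory parameters.*

**Remark 1.** If $\pi$ is known, the long-memory term has order $N^{-\alpha_1}$. The upper bound follows from Lemmas 1 and 2 by using the level of the best channel. For the lower bound, take $b_l=\alpha_{\pi(l)}$ and $\tau_l^2=c_0N^{-\alpha_1}$ in the reduction (14) below, which leaves a Gaussian location problem.

**Remark 2.** We always have $\alpha_r\le\kappa_d\le\alpha_1$. The first inequality is strict unless all the parameters coincide. The second is strict unless the weakest memory is shared by two channels when $r\le3$, or by three channels when $r\ge4$. Some values, rounded to three decimals, are shown below.

| $\boldsymbol\alpha$ | $\alpha_r$ | $\kappa_2$ | $\kappa_1$ | $\alpha_1$ |
|---|---|---|---|---|
| $(0.6,0.2)$ | 0.2 | 0.236 | 0.267 | 0.6 |
| $(0.6,0.6,0.2)$ | 0.2 | 0.6 | 0.6 | 0.6 |
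| $(0.6,0.6,0.2,0.2)$ | 0.2 | 0.418 | 0.433 | 0.6 |
| $(0.6,0.6,0.4,0.2,0.2)$ | 0.2 | 0.5 | 0.5 | 0.6 |

The second and third rows show that one more unidentified channel can slow the minimax rate by a power of $N$.

## 5 Discussion

We have found the exact order of the long-memory term when the assignment of memories to channels is unknown. The result relates to earlier work as follows.

1. Theorem 1 of Benhaddou (2026) states a lower bound containing $N^{-\alpha_r}$. By Theorem 2(b), that bound fails in model (1) whenever the parameters are not all equal and $\alpha_r<\kappa_o$. It fails even for estimators that, like the one in that paper, ignore the memory parameters. Theorem 3 gives a restricted sense in which the exponent $\alpha_r$ is sharp. An estimator that is optimal at $\boldsymbol\alpha'$ for all $b\in(\alpha,\kappa_o)$ has risk at least $N^{-\alpha-o(1)}$ at $(\alpha^+,\alpha,\dots,\alpha)$. Such estimators exist: take $\widehat\theta$ to be the median of the $X_l$, which under $\boldsymbol\alpha'$ lies within the range of the $r-1$ accurate levels.

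2. The separation of the risk into an i.i.d. term and a term for the mean is due to Efromovich (1999) and Yang (2001), and our treatment of the wavelet coefficients is standard. The exponents (3) and (8) arise from comparing channels, so they do not appear in those papers or in Kulik and Raimondo (2009).

3. Judging a sample by its internal variability is a classical device for estimating a common mean (Graybill and Deal, 1959), and Rule 1 is in that spirit. The case of one observation per unknown variance was studied by Chierichetti et al. (2014), Liang and Yuan (2020), Devroye et al. (2023), Compton and Valiant (2024), and Han, Shetty and Shkrob (2026), mainly as the number of observations grows. From this literature we borrow the search for a tight cluster, and the observation that inaccurate measurements may form a false one. Our problem lies between the two settings, because a channel reveals the variance of its level only in part. Lemmas 1 and 4 quantify how much it reveals.

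4. Pötscher (2002) showed that the spectrum at frequency zero and the memory parameter cannot be estimated uniformly over large classes of processes. Our lower bounds rest on the same ill-posedness and measure its cost in model (1). They are uniform statements, and the least favourable coefficients depend on $N$. They do not apply to a fixed parametric family of errors. We have not treated variable $\sigma_l$.

## 6 Proofs

Let $\mathcal E_d^0(\alpha)$ consist of the finitely supported sequences with $a_0=1$ and $0\le a_m\le m^{-(1+\alpha)/2}$ for $m\ge1$, required to be nonincreasing if $d=1$. For such a sequence, replace each $a_m$, $m\ge1$, by
$$\max\big\{a_m,\ \min(1/k,\ m^{-(1+\alpha)/2})\big\}.$$
This gives members of $\mathcal E_d(\alpha)$ that converge to $a$ in $\ell^2$ as $k\to\infty$. The covariance matrices of $(\varepsilon_1,\dots,\varepsilon_N)$ then converge, and the limit is nonsingular because $a_0=1$. Hence the densities converge pointwise. By Fatou's lemma, $\mathcal R_d(\tilde f,\boldsymbol\alpha)$ also bounds the risk when the coefficients come from the classes $\mathcal E^0_d$, so we may use these classes in the lower bounds.

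The proofs of Theorems 1 and 3 use two lemmas. Write $\mathbf 1=(1,\dots,1)^T\in\mathbb R^N$.

**Lemma 4.** *For $0<b<1$ there is a positive definite matrix $\Sigma_b$, depending only on $b$, $d$ and $N$, with the following property. If $0<\alpha\le b$ and $0\le v\le N^{-\mu_d(\alpha,b)}/150$, then for some $a\in\mathcal E^0_d(\alpha)$ the density of $(\varepsilon_1,\dots,\varepsilon_N)$ is everywhere at least $e^{-4}$ times that of $\mathcal N(0,\Sigma_b+v\mathbf 1\mathbf 1^T)$.*

**Proof.** For a positive definite $S$, let $\phi_S$ be the density of $\mathcal N(0,S)$ and put $\|x\|_S^2=x^TS^{-1}x$. Add an independent centred vector $R'$ to a $\mathcal N(0,S)$ vector. By Jensen's inequality, the sum has density
$$\phi_S(x)\,\mathbb E\exp\big(x^TS^{-1}R'-\tfrac12\|R'\|_S^2\big)\ge\phi_S(x)\exp\big(-\tfrac12\mathbb E\|R'\|_S^2\big). \tag{10}$$
It therefore suffices to represent the errors in this way with $S=\Sigma_b+v\mathbf 1\mathbf 1^T$ and $\mathbb E\|R'\|_S^2\le8$. Put
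$$\delta=\tfrac14N^{-(1+b)/2},\qquad T=N^{(d+b)/(d+\alpha)}\ge N,$$
so that $v\le T^{-\alpha}/150$.

*Case $d=1$.* For an integer $M\ge N$, take $a_m=\delta$ for $1\le m\le M$ and $a_m=0$ for $m>M$. The covariance is $1+M\delta^2$ at lag $0$ and $\delta+(M-k)\delta^2$ at lag $k=1,\dots,N-1$. The covariance matrix $\Gamma_M$ therefore satisfies
$$\Gamma_M=\Gamma_N+(M-N)\delta^2\mathbf 1\mathbf 1^T.$$
Set $\Sigma_b=\Gamma_{2N}$ and $M=2N+\lceil v/\delta^2\rceil$. Since $\delta^2=T^{-1-\alpha}/16$, we have $M\le4T$ and $\delta^2\le M^{-1-\alpha}$. Thus $a\in\mathcal E_1^0(\alpha)$.

Moreover, $\Gamma_M=S+v'\mathbf 1\mathbf 1^T$ with $0\le v'\le\delta^2$. As $S\succeq\delta^2\mathbf 1\mathbf 1^T$, a centred Gaussian vector $R'$ with covariance $v'\mathbf 1\mathbf 1^T$ has $\mathbb E\|R'\|_S^2=v'\mathbf 1^TS^{-1}\mathbf 1\le1$.

*Case $d=2$.* Let $M=\lceil T\rceil$ and $\rho=(3v/M^3)^{1/2}$. For $m\ge1$, take
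$$a_m=\delta\,\mathbb I(N\le m<2N)+\rho\,(M-|m-4M|)_+ .$$
The two terms have disjoint supports. We have $\delta^2\le(2N)^{-1-\alpha}$ and $(\rho M)^2=3v/M\le(5M)^{-1-\alpha}$, so $a\in\mathcal E_2^0(\alpha)$.

The error vector is $\eta+G+R$, where $\eta=(\eta_1,\dots,\eta_N)^T$ and $G$, $R$ come from the two terms. These three vectors involve disjoint sets of innovations. Let $\Sigma_b$ be the covariance matrix of $\eta+G$. If $v=0$ we are done, so assume $v>0$.

Put $Z=(3M)^{-1/2}\sum_{j=1-5M}^{-2M}\eta_j$. This sum contains every innovation that occurs in $R$ and none that occurs in $\eta+G$. For each $i$,
$$\operatorname{Cov}(R_i,Z)=\rho M^2/\sqrt{3M}=\sqrt v .$$
Hence $R=\sqrt vZ\mathbf 1+R'$, where $R'$ is independent of $(\eta,G,Z)$. The vector $\eta+G+\sqrt vZ\mathbf 1$ is $\mathcal N(0,S)$, and $\mathbb E\|R'\|_S^2\le\mathbb E\|R\|_S^2$.

We claim that, for all $x\in\mathbb R^N$,
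$$\|x\|_S^2\le\frac{x_1^2}v+\frac1{\delta^2}\sum_{i=2}^N(x_i-x_{i-1})^2. \tag{11}$$
Indeed, if $S=BB^T$, then $\|Bz\|_S$ is at most the Euclidean norm of $z$. In the linear expression $\eta+G+\sqrt vZ\mathbf 1$, substitute $Z=x_1/\sqrt v$, substitute $\eta_{i-N}=(x_i-x_{i-1})/\delta$ for $2\le i\le N$, and set the other innovations of $\eta+G$ to zero. Then $G_i=x_i-x_1$, so the expression equals $x$. This proves (11).

Finally, $\mathbb ER_1^2\le2\rho^2M^3=6v$ and
$$\mathbb E(R_i-R_{i-1})^2=2M\rho^2=6v/M^2\le T^{-2-\alpha}/25=N^{-2-b}/25 .$$
By (11), $\mathbb E\|R\|_S^2\le6+16/25<8$. $\Box$

The second lemma concerns the experiment
$$x_l=\theta+\tau_lZ_l,\qquad l=1,\dots,r, \tag{12}$$
where the $Z_l$ are independent standard normal variables. Let $0<u\le\Delta$. Let $I$ and $I'$ be disjoint nonempty sets of channels, each with a distinguished element called its leader. Define two scenarios.

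* In scenario $P$, the parameter $\theta$ is uniform on $[0,\Delta]$. The leader of $I$ has $\tau_l=0$, the other members of $I$ have $\tau_l=u$, and all channels outside $I$ have $\tau_l=\Delta$.
* In scenario $P'$, the parameter $\theta$ is uniform on $[2\Delta,3\Delta]$, and $I'$ takes the place of $I$.

**Lemma 5.** *There is $c>0$, depending only on $r$, such that every randomized estimator $\tilde\theta$ based on $(x_1,\dots,x_r)$ satisfies*
$$\frac{\mathbb E_P(\tilde\theta-\theta)^2}{\Delta^2(u/\Delta)^{|I'|-1}}+\frac{\mathbb E_{P'}(\tilde\theta-\theta)^2}{\Delta^2(u/\Delta)^{|I|-1}}\ge c. \tag{13}$$

**Proof.** Define $Q\subset\mathbb R^r$ by the following conditions. The coordinates of the leaders of $I$ and $I'$ lie in $[0,\Delta]$ and $[2\Delta,3\Delta]$, respectively. Every other coordinate in $I$ or $I'$ is within $u$ of its leader. The remaining coordinates lie in $[0,\Delta]$. The volume of $Q$ is at least $\Delta^r(u/\Delta)^{|I|+|I'|-2}$.

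Under $P$, the coordinate of the leader of $I$ equals $\theta$, and on $Q$ every coordinate is within $4\Delta$ of it. The density of $x$ on $Q$ is therefore at least $c\Delta^{-r}(u/\Delta)^{-(|I|-1)}$. So the law of $x$ under $P$ is at least $c(u/\Delta)^{|I'|-1}$ times the uniform law on $Q$. In the same way, its law under $P'$ is at least $c(u/\Delta)^{|I|-1}$ times the uniform law on $Q$.

Let $\omega$ be the probability that $\tilde\theta>3\Delta/2$ when $x$ is uniform on $Q$. The two terms in (13) are at least $c\omega/4$ and $c(1-\omega)/4$. $\Box$

**Proof of Theorem 1.**

*The i.i.d. term.* The sequence $(1,0,0,\dots)$ lies in every $\mathcal E_d^0(\alpha)$, so we may take i.i.d. errors. If $f-f'$ is a multiple of $\psi_{jk}$, then by A.1 and A.2 the Kullback divergence is at most $CN2^{-2j\nu_o}\|f-f'\|_2^2$.

Apply Assouad's lemma (Tsybakov, 2009, Theorem 2.12) to the functions $A2^{-j(s+1/2)}\sum_k\omega_k\psi_{jk}$, with $\omega_k\in\{0,1\}$ and $2^j\asymp N^{1/(2s+2\nu_o+1)}$. Neighbouring vertices have bounded divergence, which gives the bound $cN^{-2s/(2s+2\nu_o+1)}$. For $p\ge2$ this is $cN^{-\kappa_o}$. For $p<2$, also compare $0$ with $A2^{-js'}\psi_{j0}$, where $2^j\asymp N^{1/(2s'+2\nu_o)}$. The divergence is again bounded, and the two-point bound gives $cN^{-s'/(s'+\nu_o)}$.

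*Reduction to (12).* Let $c_0=\min_l\sigma_l^2/150$ and fix $b_1,\dots,b_r\in(0,1)$. Call $(\tau_1,\dots,\tau_r)$ *admissible* for $\boldsymbol\alpha$ if some permutation $\pi$ satisfies
$$\alpha_{\pi(l)}\le b_l\quad\text{and}\quad\tau_l^2\le c_0N^{-\mu_d(\alpha_{\pi(l)},\,b_l)}\qquad\text{for all }l.$$

Given an estimator $\tilde f$, define a randomized estimator in (12) as follows. Draw the design points and independent vectors $V_l\sim\mathcal N(0,\Sigma_{b_l})$. Apply $\tilde f$ to the responses $x_l\mathbf 1+\sigma_lV_l$, and put $\tilde\theta=\int_0^1\tilde f$. This procedure depends on $(b_l)$, but not on $(\tau_l)$ or $\pi$.

The simulated responses in channel $l$ have mean $\theta\mathbf 1$ and covariance $\sigma_l^2\Sigma_{b_l}+\tau_l^2\mathbf 1\mathbf 1^T$. For the constant function $f\equiv\theta$, we have $q_l\equiv\theta$ and $\|\tilde f-f\|_2^2\ge(\int\tilde f-\theta)^2$. Applying Lemma 4 in each channel with $v=\tau_l^2/\sigma_l^2$ gives, for every admissible $(\tau_l)$,
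$$\mathcal R_d(\tilde f,\boldsymbol\alpha)\ge e^{-4r}\sup_{|\theta|\le A}\mathbb E_{\theta,\tau}(\tilde\theta-\theta)^2. \tag{14}$$
In what follows $\Delta\to0$, so both priors in Lemma 5 are supported in $[-A,A]$.

*Case 1: $r=2$, or $r\ge3$ and $\gamma\ge\alpha_2$.* When $r\ge3$, both $\alpha_3$ and $\mu_d(\alpha_{r-1},\alpha_2)$ are at most $\alpha_2$. Hence, in this case,
$$\kappa_d=\max\{\alpha_2,\ \mu_d(\alpha_r,\alpha_1)\}.$$
Take $I=\{1\}$, $I'=\{r\}$ and $u^2=\Delta^2=c_0N^{-\kappa_d}$. Let $b_1=b_r=\alpha_1$, and $b_l=\alpha_l$ for the other channels.

Scenario $P$ is admissible with the identity permutation. Channel $r$ requires $\kappa_d\ge\mu_d(\alpha_r,\alpha_1)$, and the channels $1<l<r$ require $\kappa_d\ge\alpha_l$, all of which hold. Scenario $P'$ is admissible with the transposition of $1$ and $r$. By (13) and (14), $\mathcal R_d(\tilde f,\boldsymbol\alpha)\ge c\Delta^2$, as required.

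*Case 2: $r\ge3$ and $\gamma<\alpha_2$.* Here $r\ge4$, because $\mu_d(\alpha_{r-1},\alpha_2)=\alpha_2$ when $r=3$. Take $I=\{1,2\}$ with leader $1$, and $I'=\{r-1,r\}$ with leader $r$. Let
$$b_1=b_r=\alpha_1,\qquad b_2=b_{r-1}=\alpha_2,\qquad \Delta^2=c_0N^{-\gamma},\qquad u^2=c_0N^{-\alpha_2},$$
and $b_l=\alpha_l$ for the other channels.

Scenario $P$ is admissible with the identity permutation. Channel $2$ meets its condition with equality. Channels $r$ and $r-1$ require $\gamma\ge\mu_d(\alpha_r,\alpha_1)$ and $\gamma\ge\mu_d(\alpha_{r-1},\alpha_2)$, and the channels $3\le l\le r-2$ require $\gamma\ge\alpha_l$. These hold by (7). Scenario $P'$ is admissible after exchanging $1$ with $r$ and $2$ with $r-1$. By (13) and (14),
$$\mathcal R_d(\tilde f,\boldsymbol\alpha)\ge c\,\Delta u\asymp N^{-(\alpha_2+\gamma)/2}=N^{-\kappa_d}.\qquad\Box$$

**Proof of Theorem 3.** By (8), $\kappa_d(\boldsymbol\alpha')=b<\kappa_o$. Theorem 1 and Theorem 2, which is proved below, give $\mathcal R_d(\boldsymbol\alpha')\asymp N^{-b}$.

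Put $\mu=\mu_d(\alpha,b)\in(\alpha,b)$. Take $I=\{1\}$, $I'=\{2,\dots,r\}$ with any leader, and
$$b_1=\alpha^+,\qquad b_2=\dots=b_r=b,\qquad\Delta^2=c_0N^{-\mu},\qquad u^2=c_0N^{-b}.$$
Scenario $P$ is admissible for $\boldsymbol\alpha$ with the identity permutation. Scenario $P'$ is admissible for $\boldsymbol\alpha'$ if the parameter $\alpha/2$ is assigned to channel $1$, since $\mu_d(\alpha/2,\alpha^+)\le\alpha<\mu$. By (13) and (14),
$$N^{\mu+(r-2)(b-\mu)/2}\,\mathcal R_d(\tilde f,\boldsymbol\alpha)+N^{\mu}\,\mathcal R_d(\tilde f,\boldsymbol\alpha')\ge c .$$
The second term tends to zero because $\mu<b$. Also $\mu+(r-2)(b-\mu)/2\le\alpha+r(b-\alpha)/2$. This proves (9).

The minimax exponent at $\boldsymbol\alpha$ is $\min\{\kappa_o,\mu_d(\alpha,\alpha^+)\}$, which exceeds $\alpha$ and does not depend on $b$. Taking $b$ close to $\alpha$ proves the last assertion. $\Box$

**Proof of Lemma 1.** Drop the index $l$ and take $\sigma_l=1$. The reflection $i\mapsto2n+1-i$ preserves the covariances of the errors and the weights $w_i$, and it changes the sign of $w_i'$. Thus the jointly Gaussian variables $\xi$ and $\zeta$ are uncorrelated, and so independent.

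The envelope gives
$$|\operatorname{Cov}(\varepsilon_0,\varepsilon_k)|\le\sum_m|a_ma_{m+k}|\le C(1+k)^{-\alpha}.$$
It follows that $\xi$ and $\zeta$ have variances at most $CN^{-\alpha}$, and that the mean of $H$ consecutive errors has variance at most $CH^{-\alpha}$. Let $z>0$ be the standard deviation of $\zeta$.

*Proof of (5) for $d=2$.* Let $\xi^{[j]}$ and $\zeta^{[j]}$ be the same sums computed from $(\varepsilon_{i+j})_i$. Since $w_{i-1}-w_i=(w_i'+w'_{i-1})/(2n)$ for all $i$,
$$\xi^{[j+1]}-\xi^{[j]}=\frac{\zeta^{[j]}+\zeta^{[j+1]}}{2n}.$$
This difference has standard deviation at most $z/n$. The average of $\xi^{[0]},\dots,\xi^{[H-1]}$ is a convex combination of means of $H$ consecutive errors. By the triangle inequality,
$$\sqrt{\operatorname{Var}\xi}\le CH^{-\alpha/2}+(H-1)z/n .$$
The choice $H=\lceil(n/z)^{2/(2+\alpha)}\rceil$ gives (5).

*Proof of (5) for $d=1$.* The coefficients are positive and nonincreasing. Put $\bar a=n^{-1}\sum_{m<n}a_m$. For $1\le j\le n$, the coefficient of $\eta_{2n+1-j}$ in $\zeta$ is $n^{-1}\sum_{m<j}a_m\ge j\bar a/n$. Therefore
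$$z^2\ge n\bar a^2/3 .$$
Every innovation has a coefficient in $\xi$ between $0$ and $n^{-1}\sum_{m<2n}a_m\le2\bar a$. The coefficient of $\eta_j$ vanishes for $j>2n$, and that of $\eta_{-m}$ is at most $Lm^{-(1+\alpha)/2}$ for $m\ge1$. Hence, for $H\ge n$,
$$\operatorname{Var}\xi\le C(H\bar a^2+H^{-\alpha}).$$
The envelope gives $\bar a\le Cn^{-(1+\alpha)/2}$, so we may choose $H\ge n$ with $H\asymp\bar a^{-2/(1+\alpha)}$. Then $\operatorname{Var}\xi\le C\bar a^{2\alpha/(1+\alpha)}\le C(z^2/N)^{\alpha/(1+\alpha)}$.

*Proof of (6).* Let $\chi=2\alpha/(d+\alpha)<1$. Then (5) reads $\operatorname{Var}\xi\le C(zN^{-d/2})^\chi$, while
$$\Pr(|\zeta|\le xN^{-b/2})\le\min\{1,\ xN^{-b/2}/z\}\le(xN^{-b/2}/z)^\chi .$$
Multiplying the two bounds gives (6), since $(d+b)\chi/2=\mu_d(\alpha,b)$. $\Box$

**Proof of Lemma 2.** By Parseval's identity and A.2,
$$\int U_{jk}q_o=\beta_{jk},\qquad\int U_{jk}=0,\qquad\|U_{jk}\|_2\le C2^{j\nu_o},\qquad\|U_{jk}\|_\infty\le C2^{j/2}\|U_{jk}\|_2 .$$
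Each of $X_l$, $D_l$ and $\widehat\beta_{jk}/\|U_{jk}\|_2$ has the form $\sum_ic_iy_{li}V(t_{li})/h_l(t_{li})$, where $|c_i|\le C/N$, $\|V\|_2=1$ and $\|V\|_\infty\le C\sqrt{N/\ln N}$. Given the errors, the summands are independent, and the conditional means are $\theta+\xi_l$, $\zeta_l$ and $\beta_{jk}/\|U_{jk}\|_2$, respectively.

With probability at least $1-N^{-K}$, all the errors are bounded by $C_K\sqrt{\ln N}$. Given such errors, each summand is bounded by $C_KN^{-1/2}$, and the variances sum to at most $C_K\ln N/N$. By Bernstein's inequality, after enlarging $C_K$, the sum is within $C_KN^{-1/2}\ln N=o(e_N)$ of its conditional mean, except with probability $N^{-K-1}$. A union bound over at most $N+2r$ statistics completes the proof. $\Box$

**Proof of Lemma 3.** Relabel the channels so that channel $l$ has parameter $\alpha_l$. For Rule $k$, put
$$W=4+\sum_{m\le k}\frac{|\xi_m|+|\zeta_m|}{u_m}.$$
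This variable depends only on the first $k$ channels, and $\mathbb EW^2\le C$ by Lemma 1.

For large $N$ we have $e_N\le u_1$. On $\Omega_N$, the criterion evaluated at $(1,\dots,k)$ is then at most $W-2$. The selected channels therefore satisfy
$$\begin{aligned}&\text{Rule 1:}&&|\zeta_l|\le Wu_1;\\&\text{Rule 2:}&&|\zeta_l|\le Wu_1,\quad|\zeta_{l'}|\le Wu_2,\quad|\xi_l-\xi_{l'}|\le Wu_2;\\&\text{Rule 3:}&&|\xi_l-\xi_{l'}|\le Wu_2,\quad|\xi_l-\xi_{l''}|\le Wu_3 .\end{aligned}$$
Also $|\widehat\theta-\theta|\le|\xi_l|+u_1$ on $\Omega_N$, and $u_1^2$ is at most each of the claimed rates. There are finitely many possible selections. It therefore suffices to fix the indices and bound $\mathbb E[\xi_l^2\,\mathbb I(F)]$, where $F$ is the event in the relevant line above.

We use the following fact. For a centred Gaussian variable $\xi$ of any variance,
$$|x|\,\Pr(|\xi-x|\le y)\le2y,\qquad x\in\mathbb R,\quad y>0. \tag{15}$$
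This is trivial if $|x|\le2y$. Otherwise, the density at any $t\in[x-y,x+y]$ is at most $1/(2|t|)\le1/|x|$, by symmetry and unimodality.

*Rule 1.* If $l=1$, then $\mathbb E\xi_l^2\le Cu_1^2$. If $l>1$, then $\xi_l$, $\zeta_l$ and $W$ are independent. By (6), the expectation is at most $CN^{-\mu_d(\alpha_l,\alpha_1)}\le CN^{-\mu_d(\alpha_r,\alpha_1)}$.

*Rule 2.* If $\{l,l'\}$ meets $\{1,2\}$, then $|\xi_l|\le2Wu_2$ on $F$, and the expectation is at most $Cu_2^2$.

Otherwise $\xi_l,\xi_{l'},\zeta_l,\zeta_{l'}$ and $W$ are independent. Condition on $W$, and write $\varsigma,\varsigma'$ for the standard deviations of $\xi_l,\xi_{l'}$. Apply (15) first to $\xi_{l'}$. Alternatively, use $\xi_l^2\le2W^2u_2^2+2\xi_{l'}^2$ and apply (15) to $\xi_l$. Together these give
$$\mathbb E\big[\xi_l^2\,\mathbb I(|\xi_l-\xi_{l'}|\le Wu_2)\mid W\big]\le2W^2u_2^2+4Wu_2\min(\varsigma,\varsigma').$$
The two drift conditions multiply this by $P_1P_2$, where $P_1=\Pr(|\zeta_l|\le Wu_1\mid W)$ and $P_2=\Pr(|\zeta_{l'}|\le Wu_2\mid W)$. By (6),
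$$\min(\varsigma,\varsigma')P_1P_2\le\min\big(\varsigma\sqrt{P_1},\ \varsigma'\sqrt{P_2}\big)\le C\sqrt W\,N^{-\frac12\max\{\mu_d(\alpha_l,\alpha_1),\ \mu_d(\alpha_{l'},\alpha_2)\}} .$$
The maximum is at least $\mu_d(\alpha_r,\alpha_1)$. It is also at least $\mu_d(\alpha_{r-1},\alpha_2)$, because one of $l,l'$ is at most $r-1$. Hence it is at least $\gamma'$. Averaging over $W$ gives the bound $C(u_2^2+u_2N^{-\gamma'/2})$.

*Rule 3.* If $\{l,l'\}$ meets $\{1,2\}$, the expectation is again at most $Cu_2^2\le Cu_2u_3$.

Suppose that $\{l,l'\}=\{3,m\}$ with $m\ge4$. On $F$ we have $\xi_l^2\le2W^2u_2^2+2\xi_3^2$. Applying (15) to $\xi_m$ gives
$$\mathbb E[\xi_3^2\,\mathbb I(F)]\le2u_2\,\mathbb E[W|\xi_3|]\le Cu_2u_3 .$$

Finally, suppose that $l,l'\ge4$. Applying (15) to $\xi_{l'}$ gives
$$\mathbb E[\xi_l^2\,\mathbb I(F)]\le2u_2\,\mathbb E\big[W|\xi_l|\,\mathbb I(|\xi_l-\xi_{l''}|\le Wu_3)\big].$$
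If $l''\le3$, the indicator forces $|\xi_l|\le2Wu_3$. If $l''\ge4$, apply (15) to $\xi_{l''}$. In both cases the right side is at most $4u_2u_3\,\mathbb EW^2$. $\Box$

**Proof of Theorem 2.** The norm $\|\widehat f\|_2$ is at most a fixed power of $N$ times $\max_{l,i}|y_{li}|$. Hence $\mathbb E\|\widehat f-f\|_2^4$ grows at most polynomially. By the Cauchy–Schwarz inequality and Lemma 2, the event $\Omega_N^c$ contributes $O(N^{-1})$ to the risk.

On $\Omega_N$, a retained coefficient has $|\beta_{jk}|\ge\lambda_j/2$ and error at most $\lambda_j/2$, while a discarded coefficient has $|\beta_{jk}|\le3\lambda_j/2$. Therefore
$$\|\widehat f-f\|_2^2\le(\widehat\theta-\theta)^2+C\sum_{j<J}\sum_k\min(\beta_{jk}^2,\lambda_j^2)+\sum_{j\ge J}\sum_k\beta_{jk}^2. \tag{16}$$
By A.3, $\|\beta_{j\cdot}\|_{\ell^{p'}}\le A2^{-js'}$. Since $s>1/p$ implies $2s'>\kappa_o$, the last term of (16) is $O(2^{-2Js'})=O(N^{-\kappa_o})$.

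For the middle term, put $\tau=2(1-\kappa_o)\in(0,2)$. By Hölder's inequality,
$$\sum_k\min(\beta_{jk}^2,\lambda_j^2)\le\lambda_j^{2\kappa_o}\sum_k|\beta_{jk}|^\tau\le A^\tau e_N^{2\kappa_o}\,2^{j[2\kappa_o\nu_o-\tau s'+(1-\tau/p')_+]}.$$
The expression in square brackets is nonpositive. Indeed, $2\kappa_o\nu_o\le\tau s'$ is equivalent to $\kappa_o\le s'/(s'+\nu_o)$, and $2\kappa_o\nu_o+1\le\tau(s'+1/p')$ is equivalent to $\kappa_o\le2s/(2s+2\nu_o+1)$. The middle term is thus at most $CJe_N^{2\kappa_o}\le CN^{-\kappa_o}\ln^4N$.

The first term of (16) is bounded by Lemma 3. With Rule 1 this proves (b). It also proves (a) when $\mu_d(\alpha_r,\alpha_1)\ge\alpha_2$, since then $\kappa_d=\mu_d(\alpha_r,\alpha_1)$. In the remaining case, $r\ge3$ and $\gamma\le\alpha_2$, so $\kappa_d=(\alpha_2+\gamma)/2\le\alpha_2$. Rule 2 attains this exponent when $\gamma=\gamma'$, and Rule 3 attains it when $\gamma=\alpha_3$. The exact order stated in (a) now follows from Theorem 1. $\Box$
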